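# Extremal magnetic fields for the $p$-spin Ising spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-range Ising spin glass with $p$-spin interactions is studied, through the Parisi formula, in site-dependent magnetic fields that are independent of the couplings. Among all field distributions for which a given overlap solves the replica symmetric equation, we prove that the error of the replica symmetric free energy is smallest for a uniform field. It is largest for a field that pins some spins and leaves the others free. This holds at every temperature and at every step of replica symmetry breaking. For $p\ge3$ we obtain an exact formula for the temperature $T_*$ above which no such field produces a glass. We also show that, below the top $T_u$ of the uniform-field transition line, every continuous way of magnetizing the sample with such fields crosses the glass phase. One has $T_u<T_*$, and for large $p$, $T_u\sim\sqrt{p/\ln p}$ while $T_*\sim c\sqrt p$ with an explicit constant $c$.

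## 1 Introduction

A magnetic field is usually expected to work against spin-glass order, but in the Ising model with $p$-spin interactions it can favour it. We consider the Hamiltonian

$$
\mathcal H_p(\mathbf S)=-\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}S_{i_1}\cdots S_{i_p}-\sum_{i=1}^N h_iS_i ,\qquad S_i=\pm1 . \tag{1}
$$

The couplings are independent centred Gaussian variables of variance $p!/(2N^{p-1})$. The fields $h_i$ are independent, identically distributed, and independent of the couplings.

In the random energy model, which is the limit $p\to\infty$, the freezing temperature grows with a uniform field [1]. De Oliveira and Fontanari [2] computed the phase diagram for finite $p$ with replicas, extending Gardner's analysis at zero field [3]. For $p\ge3$ the temperature at which the replica symmetric (RS) solution ceases to hold first rises with the field and then falls. For $p=3$, for instance, it goes from $0.65$ at zero field to $0.74$ at a tricritical point, beyond which the transition is continuous. Their analysis of the continuous branch was corrected and completed in [4].

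Rigorously, the zero-field phase diagram is now known [5], as is that of the case $p=2$ in a uniform field [6, 7]. For $p\ge3$, Jagannath and Tobasco [8] proved replica symmetry in every uniform field when $T\ge\sqrt{p(p-1)/2}$. They also showed that the Almeida–Thouless (AT) stability condition is exact at low temperature, for fields bounded away from zero. In general this local condition does not guarantee replica symmetry [9], because it misses discontinuous transitions. Pinning a fraction of the spins is another known way to promote the glass phase. Cammarota and Biroli [10] compared two pinning protocols in the spherical model with replicas.

The phase diagrams of [2] suggest asking which fields are best, and which are worst, at making a glass. How far can a non-uniform field raise the transition temperature? Can one instead use a non-uniform field to steer around the glass phase?

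In this paper we answer both questions. The main result is a comparison theorem for the full Parisi solution: at a given RS overlap, the uniform field is the least glassy and pinning is the most glassy. The transition line of [2] thereby acquires a meaning that does not refer to uniform fields. Its highest temperature is the lowest at which the sample can be brought from zero field to saturation without meeting a glass. At the other extreme, we show that the AT condition becomes exact when it is imposed on all pinnings at once, and this gives the highest glass temperature in closed form. A similar pair of extremes, the symmetric and the erasure channels, is familiar in information theory [11], where it also arises from a convexity property.

Section 2 recalls the Parisi formula and proves the comparison theorem. Section 3 treats the two limiting temperatures and their behaviour at large $p$. Section 4 discusses the scope of the results.

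## 2 The Parisi formulation

Let $\beta=1/T$ and $\xi(q)=\beta^2q^p/2$. In any statement that does not mention $p$, the function $\xi$ may equally be a finite mixture $\beta^2\sum_{j\ge2}c_jq^j$, with $c_j\ge0$ not all zero. The signs of the $h_i$ can be gauged away, so by a *field* we mean the law $\nu$ of $\beta|h_i|$.

For a probability measure $\mu$ on $[0,1]$, put $m(q)=\mu([0,q])$ and let $u_\mu$ solve

$$
\partial_qu+\tfrac12\xi''(q)\left[u_{xx}+m(q)\,u_x^2\right]=0,\qquad u(1,x)=\ln 2\cosh x. \tag{2}
$$

Define

$$
\mathcal P(\mu,\nu)=\int\left[u_\mu(0,x)-x\right]\nu(dx)-\tfrac12\int_0^1\xi''(q)\,q\,m(q)\,dq. \tag{3}
$$

For $\nu$ with finite mean, the Parisi formula [12, 13] gives the free-energy density as $-\beta f=\int x\,d\nu+\min_\mu\mathcal P(\mu,\nu)$. It is usually stated for a uniform field, and random fields enter only through the average over $x$. All our theorems are proved for the functional (3), and the formula serves to interpret them.

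We use three known facts. Measures carry the weak topology.

**(F1)** [14] For each $x$, $u_\mu(0,x)$ is strictly convex in $\mu$. It equals the maximum, over adapted processes with $|a_q|\le1$, of

$$
\mathbb E\Big[\ln2\cosh\Big(x+\int_0^1\xi''m\,a\,dq+\int_0^1\sqrt{\xi''}\,dW\Big)-\tfrac12\int_0^1\xi''m\,a^2dq\Big].
$$

**(F2)** [15], [7, Lemma 3.1] All $x$-derivatives of $u_\mu$ of positive order are bounded. In the time variable $\xi'(q)$, the function $\partial_xu_\mu$ is Lipschitz in the supremum norm with respect to $m\in L^1$. It therefore depends continuously on $(\beta,\mu)$.

**(F3)** [8, Proposition 1.1], [16] Let $dZ=\xi''m\,\partial_xu_\mu(q,Z)\,dq+\sqrt{\xi''}\,dW$ with $Z_0\sim\nu$, and set

$$
\Gamma(q)=\mathbb E\,[\partial_xu_\mu(q,Z_q)]^2,\qquad G(q)=\int_q^1\xi''(y)\,[\Gamma(y)-y]\,dy.
$$

Then $\mu$ minimizes $\mathcal P(\cdot,\nu)$ if and only if it is carried by the global minimizers of $G$. In that case $\Gamma(q)=q$ and $\xi''(q)\,\mathbb E\,[\partial_x^2u_\mu(q,Z_q)]^2\le1$ on the support of $\mu$.

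The last fact is proved for uniform fields by identifying $G/2$ with the derivative of $\mathcal P$ in $\mu$. Both are linear in $\nu$, so it holds for every $\nu$.

Since $0\le\ln2\cosh y-y\le e^{-2y}$, (F1) shows that $u_\mu(0,x)-x\to\frac12\int\xi''m$ as $x\to\infty$, uniformly in $\mu$ and locally uniformly in $\beta$. We may therefore let $\nu$ be any probability measure on the compact interval $[0,\infty]$, with $\partial_xu_\mu=1$ at infinity. The functional $\mathcal P$ is then jointly continuous in $(\beta,\mu,\nu)$. The *uniform fields* are the measures $\delta_x$, and the *pinnings* are

$$
\pi_\epsilon=\epsilon\,\delta_0+(1-\epsilon)\,\delta_\infty,\qquad 0\le\epsilon\le1 .
$$

The minimizer of $\mathcal P(\cdot,\nu)$, called the Parisi measure, is unique. This follows from (F1) if $\nu\neq\delta_\infty$, and for $\nu=\delta_\infty$ the minimizer is $\delta_1$ by inspection. Hence it depends continuously on $(\beta,\nu)$. We say that $\nu$ is *RS with overlap $q$* if its Parisi measure is $\delta_q$, and *glassy* if its Parisi measure is not a point mass. The RS pairs $(\beta,\nu)$ form a closed set.

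### 2.1 Replica symmetric solution

Let $Dz$ be the standard Gaussian measure, $P_tg(x)=\int Dz\,g(x+\sqrt t\,z)$ and $s(x)=\operatorname{sech}^2x$. Define

$$
V_t=P_t\tanh,\qquad Q_t=P_t\tanh^2,\qquad K_t=P_t(s\tanh).
$$

Then $K_t(x)>0$ for $x>0$, and

$$
Q_t'=2K_t,\qquad \partial_tV_t=\tfrac12V_t''=-K_t. \tag{4}
$$

Take $\mu=\delta_q$ and $t_0=\xi'(q)$, so that $\partial_xu_\mu(0,\cdot)=V_{t_0}$. In the time $t=\xi'(\cdot)$, the process of (F3) becomes

$$
dX_t=\mathbf 1_{\{t>t_0\}}\tanh X_t\,dt+dW_t,\qquad X_0\sim\nu. \tag{5}
$$

Write $M_j(t)=\mathbb E\,s(X_t)^j$. For $q_1\in[0,1]$ we always put $t_1=\xi'(q_1)$. Then

$$
\Gamma(q_1)=\mathbb E\,V_{t_0-t_1}(X_{t_1})^2\quad(q_1\le q),\qquad \Gamma(q_1)=1-M_1(t_1)\quad(q_1\ge q).
$$

For $t>t_0$, Itô's formula gives $d\tanh X_t=s(X_t)\,dW_t$, so $\Gamma'(q_1)=\xi''(q_1)M_2(t_1)$ for $q_1>q$. In this range the equation $\Gamma(q_1)=q_1$ is the one-step saddle-point equation of [2] at $m=1$.

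By (F3), a field that is RS with overlap $q$ satisfies the RS equation and the AT condition,

$$
q=\int Q_{t_0}\,d\nu, \tag{6}
$$

$$
\xi''(q)\,M_2(t_0)\le1. \tag{7}
$$

Equation (6) always has a solution, by the intermediate value theorem, and it may have several.

Conversely, suppose that (6) and (7) hold, with $\nu\ne\delta_\infty$. As in [6], we apply the Gaussian Poincaré inequality, which is strict for $\tanh$. For $q_1<q$ it gives

$$
q-\Gamma(q_1)=\mathbb E\operatorname{Var}(\tanh X_{t_0}\mid X_{t_1})<(t_0-t_1)M_2(t_0)\le q-q_1, \tag{8}
$$

where the last step uses $t_0-t_1\le\xi''(q)(q-q_1)$.

**Lemma 1.** *Let $q$ satisfy (6) and (7). Suppose that $\xi''(q_1)M_2(t_1)<1$ at every $q_1>q$ for which $M_1(t_1)\le1-q_1$. Then $\nu$ is RS with overlap $q$, and $q$ is the only fixed point of $\Gamma$.*

*Proof.* The case $\nu=\delta_\infty$ is trivial. Otherwise $d(q_1)=\Gamma(q_1)-q_1$ is positive for $q_1<q$ by (8), and $d(q)=0$. Suppose that $d(q_1)\ge0$ for some $q_1>q$. Then $d$ attains its maximum over $[q,q_1]$ at a point larger than $q$, where $d\ge0$ and $d'\ge0$. This contradicts the hypothesis. So $d<0$ on $(q,1]$, and $G$ is minimal at $q$. ∎

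Consequently, if $\nu$ is glassy and $q$ is any solution of (6), there is $q_1\ge q$ with

$$
M_1(t_1)\le1-q_1,\qquad \xi''(q_1)M_2(t_1)\ge1. \tag{9}
$$

At zero field, every solution $q>0$ of (6) violates (7). Indeed, the Poincaré inequality gives

$$
q<t_0M_2(t_0)\le q\,\xi''(q)M_2(t_0). \tag{10}
$$

Call a continuous path $(T_\sigma,\nu_\sigma)_{0\le\sigma\le1}$, with $T_\sigma>0$, a *magnetizing path* if $\nu_0=\delta_0$ and $\nu_1=\delta_\infty$.

**Lemma 2.** *If every point of a magnetizing path is RS, then every $q\in[0,1]$ is the overlap at some point of the path.*

*Proof.* The overlap is continuous along the path. It equals $0$ at the start, by (10), and $1$ at the end. ∎

### 2.2 Replica symmetry broken solution

The function $Q_{t_0}$ increases strictly on $[0,\infty]$, with $Q_{t_0}(\infty)=1$. So if $q$ solves (6) for some field, it does so for exactly one uniform field $\delta_{x(q)}$ and exactly one pinning $\pi_{\epsilon(q)}$. Put

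$$
\Delta(\mu,q,\nu)=\mathcal P(\delta_q,\nu)-\mathcal P(\mu,\nu).
$$

The maximum of $\Delta$ over $\mu$ is $\beta(f-f_{rs})$, where $f_{rs}$ is the RS free energy evaluated at $q$. The maximum over measures with at most $n+1$ atoms is the corresponding correction from $n$ steps of replica symmetry breaking.

**Theorem 1.** *Let $\beta>0$, and let $q$ solve (6) for the field $\nu$. Then, for every $\mu$,*

$$
\Delta(\mu,q,\delta_{x(q)})\ \le\ \Delta(\mu,q,\nu)\ \le\ \Delta(\mu,q,\pi_{\epsilon(q)}). \tag{11}
$$

*The same inequalities therefore hold for $f-f_{rs}$ and for each of its $n$-step approximations. In particular, if $\nu$ is RS with overlap $q$, then so is $\delta_{x(q)}$.*

We shall prove that $u_{\delta_q}(0,x)-u_\mu(0,x)$ is a convex function of $Q_{t_0}(x)$. The idea is to write the local magnetization $\partial_xu_\mu(0,x)$ as an RS magnetization $V_{\tau(x)}(x)$, and to show that the effective variance $\tau(x)$ increases with $x$.

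We first recall the total positivity of the heat kernel [17]. On odd and on even functions, $P_t$ acts through kernels on $(0,\infty)$ proportional to $e^{-(x^2+y^2)/2t}$ times $\sinh(xy/t)$ and $\cosh(xy/t)$, respectively. For $x_1<x_2$, the ratio $R(y)$ of the kernel at $x_2$ to the kernel at $x_1$ increases with $y$. This has two consequences on $(0,\infty)$.

**(T1)** If $g_1$ and $g_2$ have the same parity, $g_2>0$, and $g_1/g_2$ is nondecreasing, then $P_tg_1/P_tg_2$ is nondecreasing. This is Chebyshev's association inequality for $R$ and $g_1/g_2$.

**(T2)** Let $g$ be odd, with $g\ge0$ on $(0,y_0)$ and $g\le0$ on $(y_0,\infty)$. If $x_1<x_2$ and $P_tg(x_1)\le0$, then $P_tg(x_2)\le0$. Indeed $P_tg(x_2)\le R(y_0)P_tg(x_1)$, and the cases $y_0=0$ and $y_0=\infty$ are immediate.

Let $Y_t$ be the inverse function of $V_t$. For $0<B<1$ define

$$
k(t,B)=\frac{K_t}{V_tV_t'}\big(Y_t(B)\big)>0,\qquad\text{so that}\qquad\partial_tY_t(B)=B\,k(t,B). \tag{12}
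$$

Shape inequalities like part (b) below, propagated by the maximum principle, are central to recent work on Parisi measures; see [7] and the references there. We give a direct proof of the one we need.

**Lemma 3.** *(a) For $0\le t<t'$, the ratio $K_{t'}/K_t$ is nondecreasing on $(0,\infty)$.*

*(b) The function $k$ extends continuously to $[0,\infty)\times[0,1]$, satisfies $k(0,B)=1$, and is nondecreasing in $B$.*

*Proof.* (a) Since $K_0''=(4-12s)K_0$, we have $\partial_t\ln K_t=P_t[(2-6s)K_0]/P_tK_0$. This is nondecreasing in $x$ by (T1). Now integrate in $t$.

(b) Averaging $\tanh(x+y)$ and $\tanh(x-y)$ gives

$$
V_t(x)=g(t,s(x))\tanh x,\qquad g(t,s)=\int\frac{Dz}{1+s\sinh^2(\sqrt t\,z)} .
$$

The function $g$ is smooth on $[0,\infty)\times[0,1]$, boundary included, with $g>0$, $g_s\le0$ and $g(t,0)=1$. Hence $w=V_t^2=(1-s)g^2$ satisfies $\partial_sw<0$, and $s\mapsto w$ is a diffeomorphism of $[0,1]$. Moreover $V_t'=sg-2s(1-s)g_s$. We can therefore write $V_t'=C(t,w)$, where $C$ is smooth on $[0,\infty)\times[0,1]$ and

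$$
C(0,w)=1-w,\qquad C(t,1)=0.
$$

Differentiating in $x$ gives $V_t''=2V_tCC_w$. Thus $k(t,B)=-C_w(t,B^2)$, and in particular $C_w\le0$. It remains to prove that $\psi=C_{ww}\le0$.

The heat equation for $V_t'$ becomes $\partial_tC=C^2(C_w+2wC_{ww})$. Two differentiations in $w$ yield

$$
\partial_t\psi=2wC^2\psi_{ww}+(5C^2+8wCC_w)\psi_w+b\,\psi+2C_w^3, \tag{13}
$$

where $b=14CC_w+4wC_w^2+4wC\psi$.

Fix $L>0$ and choose $A>\max|b|$ on $[0,L]\times[0,1]$. Suppose that $e^{-At}\psi$ has a positive maximum on this rectangle. It occurs at some $t>0$, since $\psi(0,\cdot)=0$, and there $\partial_t\psi\ge A\psi$. At that point the sum of the first two terms on the right of (13) is nonpositive. This is clear if $0<w<1$. At $w=0$ the sum is $5C^2\psi_w\le0$, and at $w=1$ it vanishes with $C$. The last term of (13) is also nonpositive, so $A\psi\le b\psi$, a contradiction. ∎

Let $\mathcal C$ be the class of even $C^1$ functions $u$ such that $u'$ is strictly increasing and

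$$
u'(x)=V_{\tau(x)}(x)\quad(x>0),\qquad\text{with $\tau\ge0$ bounded and nondecreasing.}
$$

For such $u$, the derivative maps $\mathbb R$ onto $(-1,1)$. The class contains $\ln2\cosh x$, with $\tau=0$.

We split (2) into a heat step and a nonlinear step. The latter is the Hopf–Lax operator

$$
F_au(x)=\sup_y\left[u(y)-\frac{(y-x)^2}{2a}\right],\qquad F_0u=u.
$$

**Lemma 4.** *For each $\bar m<1$ there is $\eta_0>0$ such that $F_{m\eta}P_\eta$ maps $\mathcal C$ into itself whenever $0\le m\le\bar m$ and $0<\eta\le\eta_0$.*

*Proof. Heat step.* Let $u\in\mathcal C$ with $\tau\le L$, and put $v=P_\eta u'$, which is strictly increasing. On $(0,\infty)$ we have $V_{L+\eta}\le v\le V_\eta$. Since $V_t(x)$ decreases strictly in $t$, there is a unique $\tau_1(x)\in[\eta,L+\eta]$ with $v(x)=V_{\tau_1(x)}(x)$.

Take $0<x_1<x_2$ and $g=u'-V_{\tau_1(x_1)-\eta}$. Because $\tau$ is nondecreasing, $g$ has the sign pattern required in (T2). Also $P_\eta g(x_1)=0$. Thus $P_\eta g(x_2)\le0$, which says that $\tau_1(x_2)\ge\tau_1(x_1)$.

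*Nonlinear step.* We may assume $a=m\eta>0$. For $0<B<1$ we have $v^{-1}(B)=Y_{\theta(B)}(B)$, where $\theta=\tau_1\circ v^{-1}\ge\eta$ is nondecreasing. By Lemma 3(b) we can choose $\eta_0$ so that $k\ge\bar m$ on $[0,\eta_0]\times[0,1]$. Then there is a unique $\tilde\theta(B)\in[0,\theta(B)]$ such that

$$
\int_{\tilde\theta(B)}^{\theta(B)}k(t,B)\,dt=a.
$$

If $B$ increases, neither the integrand nor the upper limit decreases. Hence $\tilde\theta$ is nondecreasing. By (12),

$$
v^{-1}(B)-aB=Y_{\tilde\theta(B)}(B). \tag{14}
$$

The right side is positive and strictly increasing in $B$. So $y\mapsto y-av(y)$ is an increasing homeomorphism of $\mathbb R$.

The supremum defining $F_aP_\eta u(x)$ is therefore attained at the unique $y$ with $y-av(y)=x$, and $(F_aP_\eta u)'(x)=v(y)$. For $x>0$ and $B=v(y)$, equation (14) reads $B=V_{\tilde\theta(B)}(x)$. Since $B$ increases strictly with $x$, we conclude that $F_aP_\eta u\in\mathcal C$. ∎

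*Proof of Theorem 1.* First let $u\in\mathcal C$ and $D=u_{\delta_q}(0,\cdot)-u$. By (4),

$$
\frac{D'(x)}{Q_{t_0}'(x)}=\Psi(\tau(x),x),\qquad\Psi(\tau,x)=\frac12\int_{t_0}^{\tau}\frac{K_t(x)}{K_{t_0}(x)}\,dt.
$$

The function $\Psi$ increases with $\tau$. It is also nondecreasing in $x$, by Lemma 3(a). For $\tau>t_0$ the integrand is nondecreasing in $x$, while for $\tau<t_0$ it is nonincreasing and the limits are reversed. Since $\tau(x)$ is nondecreasing, $D$ is a convex function of $Q_{t_0}$.

Next let $\mu$ have finitely many atoms, the largest being $\bar q$. Then $u_\mu(\bar q,\cdot)$ is $\ln2\cosh$ plus a constant, so it belongs to $\mathcal C$. Measure time backwards from $\bar q$ by $\sigma=\xi'(\bar q)-\xi'(\cdot)$. Equation (2) becomes $\partial_\sigma u=\frac12(u_{xx}+mu_x^2)$, where $m$ is piecewise constant and at most $1-\mu(\{\bar q\})<1$.

On a time step of length $\eta$ with constant $m$, (F2) and Taylor's formula show that both $u(\sigma+\eta)$ and $F_{m\eta}P_\eta u(\sigma)$ equal

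$$
u+\tfrac12\eta\,(u_{xx}+mu_x^2)+O(\eta^2),
$$

uniformly in $x$ and $\sigma$. Neither $P_\eta$ nor $F_a$ increases distances in the supremum norm, so the errors of successive steps at most add. Refining a partition that contains the jumps of $m$, and using Lemma 4, we see that $u_\mu(0,\cdot)$ is a uniform limit of elements of $\mathcal C$.

Convexity passes to limits. Hence

$$
u_{\delta_q}(0,x)-u_\mu(0,x)=\varphi\big(Q_{t_0}(x)\big)
$$

with $\varphi$ convex and continuous on $[Q_{t_0}(0),1]$. By continuity in $\mu$, the same holds for every $\mu$.

Up to a term independent of $\nu$, we now have $\Delta(\mu,q,\nu)=\int\varphi(Q_{t_0})\,d\nu$, and (6) fixes the mean of $Q_{t_0}$. Jensen's inequality gives the lower bound in (11). Bounding $\varphi$ by its chord gives the upper bound. Finally, a field is RS with overlap $q$ exactly when $\Delta\le0$ for all $\mu$. ∎

## 3 Transition temperatures

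### 3.1 Arbitrary fields

Define

$$
r(t)=\frac{\int Dz\,\operatorname{sech}^4(\sqrt t\,z)}{\int Dz\,\operatorname{sech}^2(\sqrt t\,z)},\qquad\Lambda(q)=\xi''(q)\,(1-q)\,r(\xi'(q)). \tag{15}
$$

For a pinning that satisfies (6), the left side of (7) equals $\Lambda(q)$. The next lemma shows that the same function controls discontinuous transitions.

**Lemma 5.** *Let $q$ solve (6) for $\nu\ne\delta_\infty$. Then $M_2(t)\le r(t)M_1(t)$ for all $t\ge t_0$. If $t>0$, equality requires that $t=t_0$ and that $\nu$ be a pinning.*

*Proof.* The case $t=0$ is trivial. Let $t>0$ and condition on $X_0=x<\infty$. If $t_0=0$, then (6) forces $x=0$. Put $\ell(y)=e^{-x^2/2t_0}\cosh(xy/t_0)$, with $\ell=1$ when $x=0$. Let $W$ be a Brownian motion started at $0$. For even $g$, Girsanov's formula gives

$$
\mathbb E\,g(X_t)=e^{-(t-t_0)/2}\;\mathbb E\left[\ell(W_{t_0})\frac{\cosh W_t}{\cosh W_{t_0}}\,g(W_t)\right].
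$$

Given $W_t=y$, we have $W_{t_0}=ay+\zeta$, where $a=t_0/t$ and $\zeta$ is centred Gaussian with variance $t_0(1-a)$. The law of $|X_t|$ thus has a density, relative to that of $|W_t|$, proportional to $\rho(y)=\cosh y\;\mathbb E\,(\ell\operatorname{sech})(ay+\zeta)$. Using the symmetry of $\zeta$, we factor it as

$$
\rho(y)=\frac{\cosh y}{\cosh ay}\cdot\mathbb E\,\frac{\cosh\zeta}{1+s(ay)\sinh^2\zeta}\cdot\frac{\mathbb E\,(\ell\operatorname{sech})(ay+\zeta)}{\mathbb E\operatorname{sech}(ay+\zeta)} .
$$

Each factor is nondecreasing for $y\ge0$, the third by (T1). If $a<1$, the first factor is strictly increasing. If $a=1$, then $\rho=\ell$, which is strictly increasing unless $x=0$.

Since $s$ is strictly decreasing, $s$ and $\rho$ have nonpositive covariance under the probability measure proportional to $s(y)e^{-y^2/2t}dy$ on $(0,\infty)$. The covariance is negative unless $a=1$ and $x=0$. This is the claim for $\nu=\delta_x$. Now integrate over $x$, noting that $x=\infty$ contributes to neither side. ∎

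For the pure model with $p\ge3$, put

$$
q_p(t)=\frac{(p-1)\,t\,r(t)}{1+(p-1)\,t\,r(t)},\qquad T_*^2=\max_{t>0}\ \frac{p}{2t}\,q_p(t)^{p-1}. \tag{16}
$$

The maximum exists because the expression tends to $0$ as $t\to0$ and as $t\to\infty$.

**Theorem 2.** *(a) At any temperature the following are equivalent: every field is RS; every pinning is RS; $\Lambda\le1$ on $[0,1]$.*

*(b) For the pure model with $p\ge3$, these conditions hold if and only if $T\ge T_*$.*

*(c) For the same model, let $\nu_n$ be glassy at temperatures $T_n\to T_*$, and suppose that $\nu_n\to\nu$. Then, for some maximizer $t$ in (16),*

$$
\nu=\pi_\epsilon,\qquad\epsilon=\frac{1-q_p(t)}{\int Dz\,\operatorname{sech}^2(\sqrt t\,z)}\in(0,1),
$$

*and the supports of the Parisi measures shrink to the point $q_p(t)$.*

*Proof.* (a) Suppose that every pinning is RS. The pinnings form a magnetizing path, so each $q$ is the overlap of one of them by Lemma 2. Condition (7) then gives $\Lambda(q)\le1$.

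Suppose now that $\Lambda\le1$, and let $q$ solve (6) for some $\nu\neq\delta_\infty$. Lemma 5 at $t=t_0$ gives (7). If $q_1>q$ and $M_1(t_1)\le1-q_1$, it gives

$$
\xi''(q_1)M_2(t_1)<\xi''(q_1)\,r(t_1)M_1(t_1)\le\Lambda(q_1)\le1.
$$

By Lemma 1, $\nu$ is RS with overlap $q$, and $q$ is the only fixed point of $\Gamma$.

(b) Let $0<q\le1$ and $t=\xi'(q)=pq^{p-1}/(2T^2)$. Then $\Lambda(q)=(p-1)\,t\,r(t)\,(1/q-1)$, and so

$$
\Lambda(q)>1\iff q<q_p(t)\iff T^2<\frac p{2t}\,q_p(t)^{p-1}. \tag{17}
$$

The same equivalences hold with equalities. Conversely, any $t>0$ that satisfies the last inequality is smaller than $\xi'(1)$, so it equals $\xi'(q)$ for some $q\in(0,1)$. This proves (b).

(c) For each $n$ choose a solution $q$ of (6), and $q_1\ge q$ as in (9). Pass to a subsequence along which both converge. The moments $M_j(t)$ are continuous in $(t_0,t,\nu)$, so (6) and (9) hold in the limit, at temperature $T_*$. In particular $\nu\ne\delta_\infty$, and $q_1>0$ because $\xi''(0)=0$. By Lemma 5,

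$$
1\le\xi''(q_1)M_2(t_1)\le\xi''(q_1)\,r(t_1)M_1(t_1)\le\Lambda(q_1)\le1.
$$

Equality holds throughout, so $q_1=q$ and $\nu=\pi_\epsilon$ with $\epsilon>0$. The equality case of (17) shows that $t=t_0$ is a maximizer in (16) and that $q=q_p(t)$. Equation (6) gives the value of $\epsilon$, and (10) excludes $\epsilon=1$.

By the proof of (a), the limiting Parisi measure is $\delta_q$, and its function $\Gamma$ has no other fixed point. The Parisi measures at $(T_n,\nu_n)$ converge to $\delta_q$. By (F2) and Gronwall's inequality, their functions $\Gamma_n$ converge uniformly to $\Gamma$. Their supports consist of fixed points of $\Gamma_n$, by (F3), and therefore shrink to $q$. ∎

Part (c) says that the transition at the highest possible temperature is continuous, although at zero field it is discontinuous. Infinite fields are not needed to approach $T_*$. The glassy set is open, so for every $T<T_*$ there is a glassy field that takes only the value $0$ and one large finite value.

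### 3.2 Uniform fields

Let $T_u$ be the supremum of the temperatures at which some uniform field is glassy. This is the top of the transition line in the $(T,h)$ plane. It is finite by Theorem 2(a), since $\Lambda\le\xi''(1)$. For the pure model with $p\ge3$ it is positive by [5].

**Theorem 3.** *Every magnetizing path with $T_\sigma<T_u$ for all $\sigma$ contains a glassy point. At each $T\ge T_u$, the uniform fields form a magnetizing path with no glassy point. For the pure model with $p\ge3$, one has $T_u<T_*$.*

*Proof.* We first show that an RS overlap remains available on heating. Let $\nu$ be RS with overlap $q$ at temperature $T$, and let $\hat T>T$. We claim that some uniform field is RS with overlap $q$ at $\hat T$. The case $\nu=\delta_\infty$ is trivial.

At $\hat T$ we have $\hat\xi=\gamma\xi$, with $\gamma=T^2/\hat T^2<1$. Let $\hat\nu$ be the law of $|X_0+\sqrt{(1-\gamma)t_0}\,z|$, where $z$ is an independent standard Gaussian variable. Consider the process (5) associated with $(\hat T,\hat\nu,q)$. At time $\gamma t_0$ its absolute value has the law of $|X_{t_0}|$. Thus (6) and (7) still hold, and (8) gives $\hat G(q_1)\ge\hat G(q)$ for $q_1<q$.

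For $q_1>q$ we have

$$
\hat\Gamma(q_1)=1-M_1\big(t_0+\gamma(t_1-t_0)\big)\le\Gamma(q_1),
$$

because $M_1$ decreases after $t_0$. Hence $\hat G(q_1)-\hat G(q)\ge\gamma\,[G(q_1)-G(q)]\ge0$. By (F3), $\hat\nu$ is RS with overlap $q$ at $\hat T$. Theorem 1 now proves the claim.

Suppose that a magnetizing path stays below $T_u$ and is RS throughout. Choose $\hat T>\max_\sigma T_\sigma$ at which some uniform field is glassy. By Lemma 2 and the claim, at $\hat T$ the field $\delta_{x(q)}$ exists and is RS for every $q\in[0,1]$. The map $q\mapsto x(q)\in[0,\infty]$ has a closed graph, so it is continuous. It runs from $x(0)=0$ to $x(1)=\infty$. Every uniform field is therefore RS at $\hat T$, a contradiction.

The second assertion follows from the definition of $T_u$ and the closedness of the RS set. Finally, $T_u\le T_*$ by Theorem 2(b). If they were equal, Theorem 2(c) would exhibit a pinning with $0<\epsilon<1$ as a limit of point masses, which is impossible. ∎

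### 3.3 Analysis of the results

For large $p$ the two temperatures have different orders of magnitude. The scale $\sqrt{p/\ln p}$ is the one found in [2], by the replica method, for the tricritical temperature.

**Theorem 4.** *For the pure model, as $p\to\infty$,*

$$
T_u\sim\sqrt{\frac p{\ln p}},\qquad T_*\sim c\sqrt p,\qquad c^2=\max_{t>0}\ \frac1{2t}\exp\left(-\frac1{t\,r(t)}\right).
$$

*Proof.* The functions $q_p(t)^{p-1}/(2t)$ decrease with $p$ to $e^{-1/(tr(t))}/(2t)$. All of them, and their limit, extend continuously by $0$ to $[0,\infty]$. Dini's theorem gives the statement about $T_*$.

*Upper bound on $T_u$.* Fix $\kappa\in(0,1)$ and let $\beta^2\le(1-\kappa)(\ln p)/p$. All relevant times then satisfy $t\le\xi'(1)\le\frac12(1-\kappa)\ln p$. Consider a finite uniform field and a solution $q$ of (6). With $\alpha=\mathbf 1_{\{t>t_0\}}$, Itô's formula applied to (5) gives, for real $j\ge1$,

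$$
\frac{d}{dt}\ln M_j=2j(j-\alpha)-j(2j+1-2\alpha)\frac{M_{j+1}}{M_j}.
$$

Moments are log-convex, so $M_{j+1}/M_j\ge M_2/M_1$. It follows that

$$
\frac d{dt}\ln\frac{M_j}{M_1^{\,j}}\le2j(j-1).
$$

Because the field is uniform, $M_j(0)=M_1(0)^j$. Taking $j=1+\kappa$, we obtain

$$
M_2\le M_{1+\kappa}\le e^{2\kappa(1+\kappa)t}M_1^{1+\kappa}\le p^{\kappa-\kappa^3}M_1^{1+\kappa}.
$$

If $M_1(t_1)\le y=1-q_1$, this yields

$$
\xi''(q_1)M_2(t_1)\le\tfrac12\,p^{1+\kappa-\kappa^3}(\ln p)\;y^{1+\kappa}e^{-(p-2)y}=O\big(p^{-\kappa^3}\ln p\big),
$$

uniformly in $y$, in $\beta$ and in the field. For large $p$, (9) is thus impossible and every uniform field is RS.

*Lower bound on $T_u$.* Fix $b>1$ and let $\beta^2=b^2(\ln p)/p$. Choose $\kappa>0$ and $a\in(0,2)$ with $a^2b^2e^{-\kappa}>4$. Suppose that all uniform fields are RS for arbitrarily large $p$. By Lemma 2, some $\delta_x$ has overlap $q=1-\kappa/p$. For this field,

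$$
M_1(t_0)=\kappa/p,\qquad t_0\sim\tfrac12b^2e^{-\kappa}\ln p.
$$

We have $s(y)\le4e^{-ay}$ for all real $y$. If $x\ge at_0$, this would give $M_1(t_0)\le4e^{-a^2t_0/2}=o(1/p)$. Hence $x<at_0$ for large $p$. Once $t_0\ge1$,

$$
\frac{M_2(t_0)}{M_1(t_0)}=\frac{\int s^2\cosh(xy/t_0)\,e^{-y^2/2t_0}\,dy}{\int s\cosh(xy/t_0)\,e^{-y^2/2t_0}\,dy}\ \ge\ \frac{\int s^2e^{-y^2/2}\,dy}{\int s\cosh(ay)\,dy}=:c_a,
$$

and $c_a>0$ because $a<2$. Therefore $\xi''(q)M_2(t_0)\ge c_a\kappa\,t_0\,(p-1)/p\to\infty$, which contradicts (7). ∎

The table gives approximate values obtained from (16) by quadrature. They are illustrative and play no part in the proofs. The last column is the tricritical temperature in a uniform field, taken from [2].

| $p$ | $t$ | $q_p(t)$ | free fraction $\epsilon$ | $T_*$ | tricritical $T$ |
|---|---|---|---|---|---|
| 3 | 0.50 | 0.45 | 0.76 | 0.78 | 0.74 |
| 10 | 1.06 | 0.88 | 0.20 | 1.22 | 1.01 |
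| large | 1.22 | $1-1.1/p$ | $1.9/p$ | $0.37\sqrt p$ | |

The logarithm that separates the two temperatures has a simple interpretation. The factor $q^{p-2}$ in the AT condition is appreciable only if all but a fraction of order $1/p$ of the spins are frozen. A pinning achieves this at any temperature, and leaves the remaining spins unbiased. A uniform field must bias all spins alike, so the spins that fluctuate are those in the far tail of the distribution of cavity fields.

## 4 Conclusion

The uniform field and the pinning bound the effect of every field distribution with the same RS overlap, arbitrarily deep in the glass phase. For $p\ge3$ the temperature axis splits into three ranges. For $T\ge T_*$ no field produces a glass. For $T_u\le T<T_*$ only non-uniform fields do. For $T<T_u$ no magnetizing path avoids the glass phase.

The independence of the fields from the couplings is essential to our arguments. Pinning the spins to an equilibrium configuration, as in [10], is therefore not covered. Replica symmetry has been defined here through the Parisi measure, and we make no claim about overlap fluctuations at finite $N$. We have not proved that the maximizer in (16) is unique, nor determined whether the glass that appears just below $T_*$ has one step of replica symmetry breaking or infinitely many.
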